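\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypo}{Hypothesis}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\title{Sturmian optimal schedules for membrane filtration systems\\ on a fine time grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A membrane unit either filters or backwashes, and it changes mode on a time grid of step $h$. The known optimal synthesis relaxes both constraints and contains a singular arc that the unit cannot follow. We solve the grid problem for the long-run production, for all sufficiently small $h$, in the class of nonlinear models of Kalboussi \emph{et al.} with $C^2$ data and a nondegenerate singular arc. A threshold feedback is exactly optimal. The optimal stationary schedule is unique and is a Sturmian word, possibly periodic. As a function of a small price on backwashing, its frequency is a complete devil's staircase. The loss with respect to the singular arc is of order $h^2$, with an explicit constant that depends on the denominator of the singular control. Except for the feedback law, these results hold for two-mode systems on a compact set in any dimension, if the reward has a unique maximum at a stable set point with a simple slowest mode, and if the autocorrelation of the impulse response satisfies a strict convexity condition. This covers a model with any number of foulants. An example shows that the convexity condition cannot be dropped.
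\end{abstract}

\section{Introduction}
A membrane that filters a fluid collects a deposit, and the deposit reduces the flux. Plants remove it by reversing the flow from time to time. Backwashing restores the permeability but uses up filtrate, so the operator has to decide how often, and in which order, to run the two modes.

Cogan and Chellam \cite{CC} treated this question as an optimal control problem. Kalboussi \emph{et al.} \cite{K} obtained the optimal synthesis for a large class of scalar models, after allowing intermediate values of the control. On a long horizon their optimal trajectory spends most of the time on a singular arc, along which the membrane filters and backwashes at once. In practice this arc is approximated by cycles \cite{K2}. The authors of \cite{K} mention the formulation in which the mode changes only at multiples of a step $h$, and leave it aside because they expect less geometric insight from it. The best sequence of modes was thus not determined. Sum-up rounding \cite{SBD}, the standard tool of mixed-integer optimal control, does not determine it either: it guarantees only that the loss vanishes with $h$.

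Exact answers to similar questions are known in other fields. They involve the \emph{mechanical} or \emph{Sturmian} words
\begin{equation}\label{mech}
w_j=\lfloor (j+1)\rho+\xi\rfloor-\lfloor j\rho+\xi\rfloor ,
\end{equation}
which spread ones of frequency $\rho$ as evenly as possible, and which are periodic when $\rho$ is rational. These words are the ground states of lattice gases with a convex pair interaction \cite{Hub}, whose density follows a complete devil's staircase \cite{BB}. That is essentially the case of linear dynamics with a quadratic reward. They also minimize multimodular costs, such as those arising in queueing \cite{Haj,AGH}, and they solve an ergodic optimization problem for the doubling map \cite{Bou}. The closest result in control is due to Dance and Silander \cite{DS}. They proved that a threshold policy is optimal for the discounted problem of observing a scalar time series, using the fact that the two maps of the Kalman filter are M\"obius transformations. To our knowledge, no such result was available for nonlinear dynamics specified only by qualitative properties, as in \cite{K}.

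The present work gives such a result for all sufficiently small $h$. For the models of \cite{K} with $C^2$ data and a nondegenerate singular arc, a threshold feedback maximizes the long-run production, and the only optimal stationary schedule is mechanical. If the initial mass is below the singular level, this feedback followed by a last filtration phase is within $O(h^2)$ of the best schedule on every long horizon, uniformly in the horizon. The optimality of mechanical words is proved in any dimension, under Hypothesis \ref{H2} below.

The main tool is an identity for the second variation. Near the singular arc, it is a nonlocal Dirichlet form in the cumulated backwash time, with a positive kernel. This yields a local version of Hajek's multimodularity \cite{Haj} for the nonlinear system, and a separate argument shows that optimal schedules stay where this version holds. The plan is the following.
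\begin{itemize}
\item Section \ref{s2} states the problem and the hypotheses.
\item Section \ref{s3} proves the identity and deduces that optimal schedules are mechanical.
\item Section \ref{s4} determines the frequency, the loss and the feedback. The results are collected in Theorems \ref{T1} and \ref{T2}.
\item Section \ref{s5} treats the two classical models and a mixture of foulants, and gives a counterexample without the convexity condition.
\end{itemize}

\section{Model description and preliminary results}\label{s2}

\subsection{The filtration model}
Let $m\ge0$ be the deposited mass. We put $v=0$ during filtration and $v=1$ during backwash, so that the control of \cite{K} is $u=1-2v$. The dynamics and the net production are
\begin{equation}\label{dm}
\dot m=(1-v)f_1(m)-vf_2(m),\qquad J_T(m_0,v)=\int_0^T(1-2v)\,g(m)\,dt .
\end{equation}
A \emph{schedule} is a control that takes a constant value $w_j\in\{0,1\}$ on each step $[jh,(j+1)h)$. We identify it with the word $(w_j)$. Horizons are multiples of $h$, and $h\le1$. Define
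\[
\gamma:=g\,\frac{f_2-f_1}{f_1+f_2}.
\]

\begin{hypo}\label{H1}
The functions $f_1,f_2,g$ are $C^2$ on $\R_+$, and:
\begin{enumerate}
\item[i.] $f_1$ is positive and nonincreasing; $f_2$ is nondecreasing and vanishes exactly at $0$; $g$ decreases strictly to $0$;
\item[ii.] there is $\bar m>0$ such that $\gamma'(m)(m-\bar m)<0$ for all positive $m\ne\bar m$;
\item[iii.] $\gamma''(\bar m)<0$ and $(f_1f_2'-f_1'f_2)(\bar m)>0$.
\end{enumerate}
\end{hypo}

Items i and ii are the hypotheses of \cite{K}, whose function $\psi$ equals $-\gamma'(f_1+f_2)^2/4$. They imply the weak form of both inequalities in item iii, which is therefore a nondegeneracy condition. Since $|\gamma|\le g\to0$, the maximum $\bar\gamma:=\gamma(\bar m)$ lies in $(0,g(\bar m))$.

For $m_0\le\bar m$ and large $T$, the relaxed optimum of \cite{K} filters up to $\bar m$, stays there with $v=\bar\rho$ until the time $\bar T$, and filters again, where
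\begin{equation}\label{relaxed}
\bar\rho:=\frac{f_1(\bar m)}{f_1(\bar m)+f_2(\bar m)},\qquad
\bar T:=T-\int_{\bar m}^{\bar m_T}\frac{dm}{f_1(m)},\qquad \bar m_T:=g^{-1}(\bar\gamma).
\end{equation}
With $S(m):=\int_{\bar m}^m 2g/(f_1+f_2)$, every solution of \eqref{dm} satisfies
\begin{equation}\label{normal}
(1-2v)g(m)=\gamma(m)+\frac{d}{dt}S(m).
\end{equation}
On a bounded trajectory, the mean production is thus the mean of $\gamma$.

\subsection{Two-mode systems in any dimension}
More generally, let $X\subset\R^d$ be compact, and let $F,G,\gamma$ be $C^2$ near $X$. We consider
\begin{equation}\label{dx}
\dot x=F(x)+vG(x),\qquad x(t)\in X,
\end{equation}
and maximize the long-run mean of $\gamma(x)-cv$. The parameter $c$ is a price per unit of backwash time.

\begin{hypo}\label{H2}\
\begin{enumerate}
\item[i.] The function $\gamma$ attains its maximum $\bar\gamma$ on $X$ at a single point $\bar x$. This point is interior to $X$, and $F(\bar x)+\bar\rho\,G(\bar x)=0$ for some $\bar\rho\in(0,1)$.
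\item[ii.] The matrix $A:=DF(\bar x)+\bar\rho\,DG(\bar x)$ has an algebraically simple eigenvalue $-\lambda<0$, and its other eigenvalues have real part less than $-\lambda$.
\item[iii.] With $\bar G:=G(\bar x)$ and $Q:=-D^2\gamma(\bar x)$, the function
\[
\Gamma(s):=\int_0^\infty (e^{At}\bar G)^\top Q\,e^{A(t+s)}\bar G\,dt
\]
satisfies $\inf_{s\ge0}e^{\lambda s}\Gamma''(s)>0$.
\end{enumerate}
\end{hypo}

The function $\Gamma$ is the autocorrelation of the impulse response of the linearized system. Items ii and iii involve only derivatives at $\bar x$. We note that
\begin{equation}\label{moments}
\int_0^\infty\Gamma''(s)\,ds=-\Gamma'(0)=\tfrac12\bar G^\top Q\bar G,\qquad
\int_0^\infty s\,\Gamma''(s)\,ds=\Gamma(0).
\end{equation}

\begin{lemma}\label{scalar}
Under Hypothesis \ref{H1}, system \eqref{dm} satisfies Hypothesis \ref{H2} on $X=[\bar m/2,2\bar m]$.
\end{lemma}
\begin{proof}
Here $F=f_1$ and $G=-(f_1+f_2)$. Hence $\lambda=(f_1f_2'-f_1'f_2)/(f_1+f_2)$ at $\bar m$, which is positive, and $\Gamma(s)=Q\bar G^2e^{-\lambda s}/(2\lambda)$ with $Q>0$.
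\end{proof}

Hypothesis \ref{H2} is assumed from now on, up to Section \ref{s5}. The letter $C$ denotes constants that depend only on the model.

We call a random process on $\R$ \emph{stationary} if its law is invariant under the time shift by $h$, and we then write $\langle f\rangle:=h^{-1}\int_0^h\mathbb E f(t)\,dt$. This mean is invariant under all time shifts. A \emph{regime} is the law of a stationary solution $(x,v)$ of \eqref{dx} in which $v$ is a schedule. Its \emph{yield} is $\langle\gamma(x)-cv\rangle$.

Regimes are the invariant probability measures of the shift on a compact subset of $(X\times\{0,1\})^{\Z}$, so the following facts are standard. If regimes exist, the largest yield $\beta_h(c)$ is attained, and almost all ergodic components of an optimal regime are optimal. Limits of the empirical measures of a trajectory in $X$ are regimes. In particular, no such trajectory has an upper mean reward greater than $\beta_h(c)$.

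\subsection{Controls that are close to the singular control}
Let $\V_\eps$ be the set of measurable $v:\R\to[0,1]$ such that
\[
\Big|\int_s^t(v-\bar\rho)\Big|\le\eps\qquad\mbox{whenever }|t-s|\le1 .
\]
This set is convex and shift invariant. A control given on a half-line is extended by $\bar\rho$. We write $x(t;s,y)$ for the solution equal to $y$ at time $s$. We fix $\mu\in(0,\lambda)$ and a norm on $\R^d$ for which $|e^A|<e^{-\mu}$.

\begin{lemma}\label{stab}
There are $\eps_0,r_0>0$ with the following properties.
\begin{enumerate}
\item[\emph{(i)}] If $v\in\V_{\eps_0}$ and $|y-\bar x|\le r_0$, then $x(t;s,y)\in X$ for $t\ge s$, and
\[
|D_yx(t;s,y)|+|D^2_yx(t;s,y)|\le Ce^{-\mu(t-s)}.
\]
\item[\emph{(ii)}] If $v\in\V_\eps$ with $\eps\le\eps_0$, exactly one solution $x_v$ stays within $r_0$ of $\bar x$ on $\R$. It satisfies $|x_v-\bar x|\le C\eps\le r_0/2$.
\item[\emph{(iii)}] If a solution for any control stays within $\delta\le r_0$ of $\bar x$ on $[s,t]$, where $t-s\le1$, then $|\int_s^t(v-\bar\rho)|\le C\delta$.
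\end{enumerate}
\end{lemma}
\begin{proof}
As $\eps\to0$, the elements of $\V_\eps$ converge weakly-$*$ to $\bar\rho$. The system and its two variational equations are affine in $v$. Hence, on bounded time intervals, the flow converges in $C^2$ near $\bar x$ to the flow of $F+\bar\rho G$, uniformly in $v\in\V_\eps$. Integration by parts of the term $(v-\bar\rho)G(x)$ and Gronwall's lemma give $|x(t;s,\bar x)-\bar x|\le C\eps$ for $0\le t-s\le1$.

Choose $r_0$ and then $\eps_0$ small. The time-one maps then send the ball of radius $r_0$ into itself without leaving $X$, and contract it by the factor $e^{-\mu}$. The chain rule gives (i), and (ii) follows with $x_v(t)=\lim_{s\to-\infty}x(t;s,\bar x)$. For (iii), integrate $\dot x=(v-\bar\rho)\bar G+O(\delta)$, noting that $\bar G\neq0$ because $\Gamma\ne0$.
\end{proof}

The schedule \eqref{mech} satisfies $|\int_s^t(v-\rho)|\le h$ for all $s,t$, so it belongs to $\V_{|\rho-\bar\rho|+h}$. Let $I:=[\bar\rho-\eps_0/2,\bar\rho+\eps_0/2]$. We may assume that $I\subset(0,1)$ and $h\le\eps_0/2$. For $\rho\in I$, the \emph{mechanical regime} of frequency $\rho$ is the law of $(x_v,v)$, where $v$ is given by \eqref{mech} with $\xi$ uniform on $[0,1)$. Its yield is $\alpha_h(\rho)-c\rho$, where
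\[
\alpha_h(\rho):=\langle\gamma(x_v)\rangle .
\]

\section{Second variation and first optimality results}\label{s3}

\subsection{A positive kernel}
Let $K:=DG\,F-DF\,G$ be the Lie bracket of the two fields. For $v\in\V_{\eps_0}$ and $|y-\bar x|\le r_0$, define
\[
\Lambda_v(t,y):=\int_t^\infty D_y\big[\gamma(x(t';t,y))\big]\,dt',\qquad
\phi:=\Lambda_vG,\qquad \chi:=\Lambda_vK-D\gamma\,G .
\]
Along a solution, the row vector $\Lambda_v$ solves the adjoint equation $\dot\Lambda=-D\gamma-\Lambda(DF+vDG)$, and $\phi$ is the switching function. The terms in $v$ cancel in its derivative, which is
\begin{equation}\label{dphi}
\frac{d}{dt}\phi(t,x(t))=\chi(t,x(t)).
\end{equation}
For $s\le t$, put $M(t,s):=D_yx(t;s,x_v(s))$ and
\[
\Sigma_v(s,t):=D_y\phi(t,x_v(t))\,M(t,s)\,G(x_v(s)),\qquad
k_v(s,t):=D_y\chi(t,x_v(t))\,M(t,s)\,K(x_v(s)).
\]
By Lemma \ref{stab}, both are bounded by $Ce^{-\mu(t-s)}$. Differentiating \eqref{dphi} with respect to the initial point gives $\partial_t[D_y\phi\,M]=D_y\chi\,M$. The variational equation gives $\partial_s[M\,G(x_v(s))]=M\,K(x_v(s))$. Therefore $\partial_s\partial_t\Sigma_v=k_v$, and by the decay at infinity,
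\begin{equation}\label{Sk}
\Sigma_v(s,t)=-\int_{-\infty}^s\int_t^\infty k_v(a,b)\,db\,da .
\end{equation}

\begin{lemma}\label{pos}
As $\eps\to0$, one has $k_v(s,t)-\Gamma''(t-s)\to0$, uniformly for $v\in\V_\eps$ and bounded $t-s$. After reducing $\eps_0$, one has $k_v(s,t)>0$ for all $v\in\V_{\eps_0}$ and all $s\le t$.
\end{lemma}
\begin{proof}
For $v\equiv\bar\rho$ we have $x_v=\bar x$. Since $D\gamma(\bar x)=0$, we get $\Lambda_v(t,\bar x)=0$ and $D_y\Lambda_v(t,\bar x)=-\int_0^\infty e^{A^\top s}Qe^{As}ds$. Thus $\Sigma_v(s,t)=-\Gamma(t-s)$, and
\begin{equation}\label{lK}
\Gamma''(s)=\bar\ell\,e^{As}\bar K,
\end{equation}
where $\bar K:=K(\bar x)$ and $\bar\ell$ is the value of $D_y\chi(t,\bar x)$ for this control. By dominated convergence, $D_y\chi(t,y)\to\bar\ell$ as $\eps\to0$ and $y\to\bar x$, uniformly in $t$ and $v\in\V_\eps$. Together with the convergence of the flow, this proves the first claim.

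Let $\mathbf e$ and $\mathbf e^*$ be right and left eigenvectors of $A$ for $-\lambda$, with $\mathbf e^*\mathbf e=1$. Then $e^{\lambda s}e^{As}\to\mathbf e\mathbf e^*$. By \eqref{lK} and Hypothesis \ref{H2}.iii, we can choose the signs so that $\mathbf e^*\bar K>0$ and $\bar\ell\mathbf e>0$. Take $\eta>0$ so small that $\bar\ell$ is positive on the cone
\[
\mathcal K:=\{a(\mathbf e+y)\ ;\ a>0,\ \mathbf e^*y=0,\ |y|\le\eta\}.
\]
There is $L$ such that, for $s\in[L,2L]$, the matrix $e^{As}$ sends $\bar K$ and $\mathcal K$ into the interior of $\mathcal K$. By compactness, for small $\eps$ and $t-s\in[L,2L]$, the matrix $M(t,s)$ sends $K(x_v(s))$ and $\mathcal K$ into $\mathcal K$. Moreover $D_y\chi(t,x_v(t))$ is then positive on $\mathcal K$. Every number $t-s\ge L$ is a sum of numbers in $[L,2L]$, so $k_v(s,t)>0$ in this range. For $t-s\le L$, positivity follows from the first claim.
\end{proof}

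The next lemma expresses the second variation through the primitive of the control variation, in the spirit of Goh's transformation \cite{Goh}.

\begin{lemma}\label{second}
Let $v\in\V_{\eps_0}$ depend affinely on some parameters. Let $\partial_1,\partial_2$ be the derivatives with respect to two of them, possibly the same. Put $z_i:=\partial_iv$ and $Z_i(a,b):=\int_a^bz_i$.
\begin{enumerate}
\item[\emph{(i)}] If $(v,z_1,z_2)$ is stationary, then
\[
\partial_1\partial_2\langle\gamma(x_v)\rangle=-\int_0^\infty\big\langle (k_vZ_1Z_2)(\cdot,\cdot+s)\big\rangle\,ds .
\]
\item[\emph{(ii)}] If $z_1=0$ on $(t_0,\infty)$ and $z_2=0$ on $(-\infty,t_0)$ for some $t_0$, then
\[
\int_\R\partial_1\partial_2\gamma(x_v(t))\,dt=-\iint_{a<b}(k_vZ_1Z_2)(a,b)\,da\,db .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varphi(s,t,y):=D_y[\gamma(x(t;s,y))]G(y)$. The variational equation gives
\[
\partial_1\gamma(x_v(t))=\int_{-\infty}^tz_1(s)\,\varphi(s,t,x_v(s))\,ds .
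\]
We differentiate once more. The values of $z_2$ before $s$ move the point $x_v(s)$, and those after $s$ change the flow in $\varphi$. The two contributions add up to
\[
\partial_1\partial_2\gamma(x_v(t))=\iint_{t_1<t_2<t}\sigma(t_1,t_2,t)\,\big[z_1(t_1)z_2(t_2)+z_2(t_1)z_1(t_2)\big]\,dt_1dt_2,
\]
where $\sigma(t_1,t_2,t):=D_y\varphi(t_2,t,x_v(t_2))M(t_2,t_1)G(x_v(t_1))$. Lemma \ref{stab} gives $|\sigma|\le Ce^{-\mu(t-t_1)}$. The two formulas hold first for the solution issued from $\bar x$ at a finite time, and the exponential bounds allow this time to tend to $-\infty$.

In case (ii), integrate over $t$ and use $\int_{t_2}^\infty\sigma\,dt=\Sigma_v(t_1,t_2)$. Then insert \eqref{Sk}, and observe that the integral of the bracket over $a<t_1<t_2<b$ equals $Z_1(a,b)Z_2(a,b)$. All integrals converge absolutely, because $t_1\le t_0\le t_2$ on the support of the bracket.

In case (i), the mean of each integrand depends only on the differences of its time arguments, and decays exponentially in them. The same changes in the order of integration are therefore valid when we integrate over these differences. We take first $t$, then $t_1$, and finally $a$ as the time origin.
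\end{proof}

\subsection{Optimal regimes are mechanical}
The kernel is known to be positive only near $\bar x$. We must therefore show that an optimal regime never leaves this neighborhood, not even rarely.

\begin{prop}\label{confine}
There are $h_0,c_0>0$ such that, for $h\le h_0$ and $|c|\le c_0$, every optimal regime satisfies $v\in\V_{\eps_0/4}$ and $x=x_v$ almost surely.
\end{prop}
\begin{proof}
Fix $\delta_1\le r_0/4$ so small that the bound of Lemma \ref{stab}(iii) is at most $\eps_0/4$. It suffices to prove that $|x-\bar x|\le\delta_1$ for an ergodic optimal regime. Suppose the contrary. By the ergodic theorem, there is a trajectory with mean reward $\beta_h(c)$ along which the times with $|x-\bar x|>\delta_1$ have positive density.

Choose $L_0\ge1$ such that the bound of Lemma \ref{stab}(i) is at most $1/4$ for $t-s\ge L_0$. Cut time into blocks of a length $L\in[L_0,L_0+1]$ that is a multiple of $h$. Given $\delta<\delta_1$, call a block \emph{calm} if $|x-\bar x|\le\delta$ on it. The speed is bounded and $\bar x$ is the only maximizer. Hence the \emph{deficit} $\int(\bar\gamma-\gamma(x))\,dt$ of any other block is at least some $\eta(\delta)>0$, independent of $h$ and $c$. Comparison with the mechanical regime of frequency $\bar\rho$ bounds the mean deficit by $Ch+2|c|$. For small $h$ and $c$ there are thus infinitely many calm blocks, and we start the trajectory at one of them.

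An \emph{excursion} is a maximal run of blocks that are not calm, during which $|x-\bar x|$ exceeds $\delta_1$ at least once. On every excursion, replace the schedule by a mechanical word of frequency $\bar\rho$. The new schedule belongs to $\V_{\eps_0}$, since a unit interval overlaps at most two blocks. Let $\tilde x$ be its trajectory from the same initial state.

We claim that $|\tilde x-x|\le\delta$ at the start $t_0$ of each excursion. This is clear for the first one. If it holds at $t_0$, then during the excursion
\[
|\tilde x(t)-\bar x|\le 2\delta\,Ce^{-\mu(t-t_0)}+O(h),
\]
with the constant $C$ of Lemma \ref{stab}(i). At its end we get $|\tilde x-\bar x|\le\delta$ for small $h$, hence $|\tilde x-x|\le2\delta$. Until the next excursion the two trajectories use the same control, for at least one block. Their distance decays exponentially and ends below $\delta/2$. This proves the claim.

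Consider an excursion of $l$ blocks. Its old deficit is at least $\frac12\eta(\delta_1)+\frac l2\eta(\delta)$, and its new deficit is at most $C(\delta+hl)$. The price term changes by at most $C|c|l$. The reward between this excursion and the next changes by at most $C\delta$. Choose first $\delta$ small compared with $\eta(\delta_1)$, and then $h_0,c_0$ small compared with $\delta$ and $\eta(\delta)$. The net gain is then at least $l\eta(\delta)/4$. Excursions fill a positive fraction of the time, so the upper mean reward of $\tilde x$ exceeds $\beta_h(c)$. This is a contradiction.
\end{proof}

We now apply the crossing argument of Aubry and Le Daeron \cite{AL} to the cumulated backwash time.

\begin{prop}\label{balanced}
For $h\le h_0$ and $|c|\le c_0$, every ergodic optimal regime is a mechanical regime with $|\rho-\bar\rho|\le\eps_0/4$.
\end{prop}
\begin{proof}
Let $N(t):=\int_0^tv$ and $\rho:=\langle v\rangle$. The bound on $\rho$ follows from Proposition \ref{confine}. Fix integers $n\ge1$ and $i$, and put $\tilde N(t):=N(t+nh)-ih$. The process $\Delta:=\tilde N-N$ is stationary and bounded. It is affine on each step, with slope $0$ or $\pm1$ and with end values in $h\Z$, so it does not change sign inside a step.

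It follows that the derivatives $v^\wedge$ and $v^\vee$ of $\min(N,\tilde N)$ and $\max(N,\tilde N)$ are stationary schedules with mean $\rho$. They belong to $\V_{\eps_0}$, because an increment of the minimum or of the maximum lies between the corresponding increments of $N$ and $\tilde N$.

Let $Y_1$ and $Y_2$ be the positive and negative parts of $\Delta$. The square of controls $v^\wedge+\tau_1\dot Y_1+\tau_2\dot Y_2$, with $\tau\in[0,1]^2$, has the vertices $v^\wedge$, $v(\cdot+nh)$, $v$ and $v^\vee$. It is therefore contained in $\V_{\eps_0}$. Since $Y_1Y_2=0$,
\[
-Z_1(a,b)Z_2(a,b)=Y_1(a)Y_2(b)+Y_2(a)Y_1(b)\ge0 .
\]
Suppose that $\Delta$ takes each strict sign with positive probability. By ergodicity, it then takes both at arbitrarily large times, almost surely. Integrating Lemma \ref{second}(i) over the square and using Lemma \ref{pos}, we obtain
\[
\langle\gamma(x_{v^\wedge})\rangle+\langle\gamma(x_{v^\vee})\rangle>2\langle\gamma(x_v)\rangle,
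\]
which contradicts optimality.

As $i$ is arbitrary, the number of ones in $n$ consecutive steps takes at most two values, and they are consecutive integers. Its mean is $n\rho$, so it differs from $n\rho$ by less than $1$. Thus any two of the numbers $y_j:=N(jh)/h-j\rho$ differ by less than $1$. The sequence $\xi_j:=\sup_ly_l-y_j\in[0,1]$ is stationary, and $\xi_{j+1}=\xi_j+\rho-w_j$. In particular, the law of $\xi_0$ modulo $1$ is invariant under the rotation by $\rho$.

If $\rho$ is irrational, $\xi_0$ is therefore uniform. If $\rho=p/q$ in lowest terms, the supremum is attained and $\xi_0$ is uniform on $\{0,1/q,\dots,(q-1)/q\}$. In both cases $\xi_j<1$ almost surely, so $(w_j)$ is given by \eqref{mech} with $\xi=\xi_0$, and it has the mechanical law.
\end{proof}

\section{Frequency locking and full synthesis}\label{s4}

\subsection{Study of the yield as a function of the frequency}
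Fractions are always written in lowest terms.

\begin{prop}\label{alpha}
The function $\alpha_h$ is continuous and strictly concave on $I$. In the interior of $I$, the measure $-\alpha_h''$ is carried by the rationals, and its mass at $p/q$ satisfies
\begin{equation}\label{omega}
0<\omega_h(p/q)\le C\,\frac hq\,e^{-\mu qh/2}.
\end{equation}
If $\bar\rho=p/q$, then $\omega_h(\bar\rho)/h\to\Gamma(0)/q$ as $h\to0$.
\end{prop}
\begin{proof}
We represent a word by an integer sequence $N$ with $w_j=N_{j+1}-N_j$. For a function $f$ of the word, put $\hat f(\rho):=\int_0^1f\big((\lfloor j\rho+\xi\rfloor)_j\big)\,d\xi$. Then $\alpha_h=\hat{\mathcal R}$, where $\mathcal R:=h^{-1}\int_0^h\gamma(x_v)\,dt$. Define $\mathcal R_n$ in the same way with the solution issued from $\bar x$ at time $-nh$. It depends only on $N_{-n},\dots,N_1$, and $|\mathcal R-\mathcal R_n|\le Ce^{-\mu nh}$.

Let $f$ depend only on $N_{-n},\dots,N_1$, with $n\ge1$. Then $\hat f$ is a weighted sum of the lengths of the arcs cut on $\R/\Z$ by the points $-j\rho$, $-n\le j\le1$. As $\rho$ varies, these points move with speed at most $n$, and they collide only at fractions of denominator at most $n+1$. So $\hat f$ is continuous and piecewise affine. The measure $\hat f''$ is carried by these fractions and has total variation at most $Cn^4\sup|f|$. Apply this to $f=\mathcal R_n-\mathcal R_{n-1}$. We find that $\alpha_h$ is continuous and that $\hat{\mathcal R}_n''$ converges to $\alpha_h''$ in total variation. Hence $\alpha_h''$ is a finite measure carried by the rationals.

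We now compute its mass at $\rho=p/q$. Let $N^1_j:=\lfloor j\rho\rfloor$, and let $N^0$ be obtained by lowering $N^1$ by one at all multiples of $q$. Let $N^+$ equal $N^0$ for $j<0$ and $N^1$ for $j\ge0$. Define $N^-$ by exchanging these two roles. Put
\[
[f]_l:=f(N^+_{l+\cdot})+f(N^-_{l+\cdot})-f(N^0_{l+\cdot})-f(N^1_{l+\cdot}).
\]
For $f$ as above, $[f]_l=0$ when $|l|>n+q$. We claim that, for small $\delta>0$,
\begin{equation}\label{jump}
\hat f(\rho+\delta)+\hat f(\rho-\delta)-2\hat f(\rho)=q\delta\sum_l[f]_l .
\end{equation}
To see this, pair the parameters $(\rho+\delta,\,i/q+\delta t)$ and $(\rho-\delta,\,i/q-\delta t)$, where $0\le i<q$ and $|\delta t|<1/(2q)$. For $-n\le j\le1$, the two sequences differ only at the indices with $j\rho+i/q\in\Z$. At such an index, the first is the higher one if $j>-t$, and the second if $j<-t$. Up to a constant they are thus $N^+_{l+\cdot}$ and $N^-_{l+\cdot}$, where $-l$ is the smallest integer $j>-t$ with $j\rho+i/q\in\Z$. At the frequency $\rho$, the same two phases give $N^0_{l+\cdot}$ and $N^1_{l+\cdot}$. Each $l$ with $|l|\le n+q$ arises from one value of $i$ and from an interval of $t$ of length $q$. This proves \eqref{jump}.

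Take $f=\mathcal R_n$ and let $n\to\infty$. By the exponential bound on $\mathcal R-\mathcal R_n$, we get $\omega_h(\rho)=-q\sum_l[\mathcal R]_l$. Let $Y_1$ be the sum of the tent functions of height $h$ and base $2h$ centered at $-qh,-2qh,\dots$, and let $Y_2$ be the sum of those centered at $0,qh,2qh,\dots$. Since $q\ge2$, their supports lie on opposite sides of $-h$.

If $v^0$ is the schedule of $N^0$, the four words are the vertices of the square $v_\tau=v^0+\tau_1\dot Y_1+\tau_2\dot Y_2$. All four satisfy $j\rho-1\le N_j\le j\rho$, so this square lies in $\V_{|\rho-\bar\rho|+h}$. Lemmas \ref{second}(ii) and \ref{pos} give
\[
\omega_h(p/q)=\frac qh\int_{[0,1]^2}\iint_{a<b}k_{v_\tau}(a,b)\,Y_1(a)Y_2(b)\,da\,db\,d\tau>0 .
\]
Strict concavity follows. Each tent has area $h^2$, and there are $n$ pairs of tents at distance $nqh$. Hence $\omega_h\le Cqh^3\sum_{n\ge1}ne^{-\mu nqh}$, which implies \eqref{omega}. If $\rho=\bar\rho$, Lemma \ref{pos} gives $\omega_h/h=qh^2\sum_nn\Gamma''(nqh)+o(1)$. This Riemann sum tends to $\Gamma(0)/q$ by \eqref{moments}.
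\end{proof}

\subsection{The loss due to the grid}
Let $\bar q$ be the denominator of $\bar\rho$, with $1/\bar q:=0$ if $\bar\rho$ is irrational. Define
\begin{equation}\label{E}
E:=\frac{\bar G^\top Q\bar G}{24}\Big(\bar\rho^2+(1-\bar\rho)^2-\frac1{\bar q^2}\Big).
\end{equation}
The Fourier expansion used below is classical in the analysis of sigma-delta modulation \cite{Gray}.

\begin{prop}\label{loss}
As $h\to0$, the maximizer of $\alpha_h$ is $\bar\rho+o(h)$, and $\max\alpha_h=\bar\gamma-Eh^2+o(h^2)$. If $\bar\rho$ is rational, the maximizer equals $\bar\rho$ for all small $h$.
\end{prop}
\begin{proof}
For fixed $\zeta\in\R$, put $\rho:=\bar\rho+h\zeta$ and $\Psi_h(\zeta):=h^{-2}(\bar\gamma-\alpha_h(\rho))$. Let $v$ be the random mechanical schedule of frequency $\rho$, let $v_\tau:=\bar\rho+\tau(v-\bar\rho)$, and let $Z(a,b):=\int_a^b(v-\bar\rho)$. Since $D\gamma(\bar x)=0$, Taylor's formula and Lemma \ref{second}(i) give
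\[
h^2\Psi_h(\zeta)=\int_0^1(1-\tau)\int_0^\infty\big\langle(k_{v_\tau}Z^2)(\cdot,\cdot+s)\big\rangle\,ds\,d\tau .
\]
Here $|Z(t,t+s)|\le h(1+|\zeta|s)$. Lemma \ref{pos} and dominated convergence yield
\[
\Psi_h(\zeta)=\frac12\int_0^\infty\Gamma''(s)\,h^{-2}\big\langle Z^2(\cdot,\cdot+s)\big\rangle\,ds+o(1).
\]
Let $y_n$ be the piecewise affine interpolation of $j\mapsto e^{2\pi\mathrm{i}nj\rho}$. Expanding the fractional part $\{j\rho+\xi\}$ in a Fourier series in $\xi$, we get
\[
h^{-2}\big\langle Z^2(\cdot,\cdot+s)\big\rangle=\zeta^2s^2+\sum_{n\ne0}\frac1{4\pi^2n^2}\int_0^1|y_n(t+s/h)-y_n(t)|^2dt .
\]
The integrals are bounded by $4$, so we may pass to the limit term by term.

If $n\bar\rho\in\Z$, the integral tends to $2-2\cos(2\pi n\zeta s)$. Otherwise we use $y_n(t+1)=e^{2\pi\mathrm{i}n\rho}y_n(t)$. As functions of $s$, $y_n(t+s/h)$ tends weakly to $0$, and $|y_n(t+s/h)|^2$ tends weakly to $(2+\cos2\pi n\bar\rho)/3$, which is also the limit of $\int_0^1|y_n|^2$. The integral then tends weakly to twice this number. We sum these limits with the formula
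\[
\sum_{n\ge1}\frac{\cos2\pi nx}{\pi^2n^2}=\frac16-\{x\}(1-\{x\}),
\]
and use \eqref{moments}. The result is
\[
\Psi_h(\zeta)\to\Psi(\zeta):=E+\frac12\int_0^\infty\Gamma''(s)\,\Theta(\zeta s)\,ds,\qquad
\Theta(x):=x^2+\frac{\{\bar qx\}(1-\{\bar qx\})}{\bar q^2},
\]
where the last fraction is absent if $\bar\rho$ is irrational. The functions $\Psi_h$ are convex, so the convergence is locally uniform. The only minimizer of $\Psi$ is $0$, and the first two claims follow.

If $\bar\rho$ is rational, then $\Theta(x)=|x|/\bar q$ near $0$, so $\Psi'(0^\pm)=\pm\Gamma(0)/(2\bar q)$. Convexity gives $\limsup\Psi_h'(0^+)\le\Psi'(0^+)$ and $\liminf\Psi_h'(0^-)\ge\Psi'(0^-)$. On the other hand, $\Psi_h'(0^+)-\Psi_h'(0^-)=\omega_h(\bar\rho)/h$ tends to $\Gamma(0)/\bar q$. Both one-sided derivatives therefore converge, and $\Psi_h'(0^-)<0<\Psi_h'(0^+)$ for small $h$.
\end{proof}

\subsection{The threshold feedback}
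We return to the scalar model \eqref{dm} on the whole half-line, under Hypothesis \ref{H1} and with $c=0$. Let $\Phi_0$ and $\Phi_1$ be the time-$h$ maps of filtration and backwash. They are smooth and increasing. The \emph{feedback of threshold $\theta$} is
\begin{equation}\label{fb}
w_j=\begin{cases}0&\mbox{if }m(jh)<\theta,\\ 1&\mbox{if }m(jh)\ge\theta.\end{cases}
\end{equation}

\begin{lemma}\label{inter}
From a given initial mass, let $v^i$ be the schedule that uses mode $i$ on the first step and then follows \eqref{fb}. Then $0\le\int_0^t(v^1-v^0)\le h$ for all $t\ge0$.
\end{lemma}
\begin{proof}
In the coordinate $\int dm/f_1$, the map $\Phi_0$ is the translation by $h$. The map $\Phi_1$ is $1$-Lipschitz in this coordinate, because $f_2/f_1$ is nondecreasing. Hence $\Phi_1\Phi_0\le\Phi_0\Phi_1$.

Call two masses $a\le b$ \emph{close} if $\Phi_1(y)\le a\le b\le\Phi_0(y)$ for some $y$. The two trajectories are close after the first step. If the feedback applies the same map $\Phi_i$ to close masses, they remain close, with $\Phi_i(y)$ in place of $y$. Otherwise it filters at $a$ and backwashes at $b$, and
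\[
\Phi_1(a)\le\Phi_1(b)\le\Phi_1\Phi_0(y)\le\Phi_0\Phi_1(y)\le\Phi_0(a).
\]
The new masses are then close, and their order is reversed. So the nonzero values of $v^1-v^0$ on successive steps alternate in sign, and the first one is $+1$.
\end{proof}

We construct a potential by integrating the adjoint variable of the closed loop. This device is adapted from Bousch \cite{Bou}.

\begin{prop}\label{bellman}
For small $h$ there are $\theta=\bar m+O(h)$, $\beta\in[\bar\gamma-Ch^2,\bar\gamma]$ and a locally Lipschitz function $V$ with $V(\bar m)=0$, such that every schedule satisfies
\begin{equation}\label{ineq}
\int_0^T(\gamma(m)-\beta)\,dt\le V(m_0)-V(m(T)),
\end{equation}
with equality for the feedback \eqref{fb}. Moreover, uniformly and almost everywhere,
\begin{equation}\label{Vprime}
f_1V'=\bar\gamma-\gamma+O(h)\ \mbox{ on }[0,\bar m],\qquad
f_2V'=\gamma-\bar\gamma+O(h)\ \mbox{ on }[\bar m,\infty).
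\end{equation}
\end{prop}
\begin{proof}
Define $\theta_\pm$ by $\Phi_0(\theta_-)=\bar m=\Phi_1(\theta_+)$, and let $\theta\in[\theta_-,\theta_+]$. The \emph{window} $[\Phi_1(\theta),\Phi_0(\theta)]$ contains $\bar m$ and has length $O(h)$. Every closed-loop trajectory reaches it in a single mode and then stays in it.

Put $\pi_\theta(y):=\int_0^\infty\partial_y[\gamma(m(t;0,y))]\,dt$, where the schedule is the one generated by \eqref{fb} from $y$ and is held fixed in the differentiation. On the window $\gamma'=O(h)$, so $\pi_\theta=O(h)$ there by Lemma \ref{stab}. Let $V(y):=\int_{\bar m}^y\pi_\theta$.

If $y$ is below the window and $y_*$ is the first sampled mass in it, then $\partial_ym=f_1(m)/f_1(y)$ until $y_*$ is reached. Consequently
\[
f_1(y)\pi_\theta(y)=\gamma(y_*)-\gamma(y)+f_1(y_*)\pi_\theta(y_*).
\]
The same computation with $-f_2$ applies above the window. This proves \eqref{Vprime}.

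Let $W_i(y)$ be the sum of $V(\Phi_i(y))$ and of the integral of $\gamma$ along one step of mode $i$ from $y$. Put $D_\theta:=W_1-W_0$. The definition gives the following rule:
\begin{equation}\label{sign}
\begin{aligned}
&D_\theta(y)<0&&\mbox{if $\gamma$ increases and $\pi_\theta\ge0$ on }[\Phi_1(y),\Phi_0(y)],\\
&D_\theta(y)>0&&\mbox{if $\gamma$ decreases and $\pi_\theta\le0$ on }[\Phi_1(y),\Phi_0(y)].
\end{aligned}
\end{equation}

We first choose $\theta$. For $\theta=\theta_-$ the window lies below $\bar m$, so $\pi_\theta\ge0$ on it and $D_\theta(\theta)<0$. In the same way $D_\theta(\theta)>0$ for $\theta=\theta_+$. For a given $\theta_0$, the map $\theta\mapsto\pi_\theta(y)$ is continuous at $\theta_0$ unless the sampled orbit of $y$ hits $\theta_0$. This excludes only countably many $y$. By dominated convergence $D_\theta(\theta)$ is continuous, and we fix $\theta$ with $D_\theta(\theta)=0$.

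We next show that $D_\theta(y)$ has the sign of $y-\theta$. Let $\delta>0$ be small and independent of $h$, and let $|y-\bar m|\le\delta$. The trajectories of the schedules $v^0,v^1$ of Lemma \ref{inter} stay within $2\delta$ of $\bar m$. So the controls $v_\tau:=v^0+\tau(v^1-v^0)$ belong to $\V_{C\delta}$, and their trajectories from $y$ stay within $C\delta$ of $\bar m$. For almost every $y$, the chain rule gives $W_i'(y)=\Lambda_{v^i}(0,y)$. With $Z(t):=\int_0^t(v^1-v^0)$, the variational equation and \eqref{dphi} give
\[
\partial_\tau\Lambda_{v_\tau}(0,y)=\int_0^\infty\dot Z(t)\,\partial_y\big[\phi(t,m(t;0,y))\big]dt
=-\int_0^\infty Z(t)\,D_y\chi(t,m(t))\,\partial_ym(t)\,dt .
\]
Here $\bar K=(f_1'f_2-f_1f_2')(\bar m)<0$, so $\bar\ell<0$ by \eqref{lK}. Hence $D_y\chi<0$ if $\delta$ is small. Also $\partial_ym>0$, $Z\ge0$, and $Z>0$ on $(0,h]$. Thus $D_\theta'>0$ almost everywhere on $[\bar m-\delta,\bar m+\delta]$. For $|y-\bar m|\ge\delta$ and small $h$, the interval $[\Phi_1(y),\Phi_0(y)]$ stays at distance at least $\delta/2$ from $\bar m$. The sign of $D_\theta(y)$ then follows from \eqref{Vprime} and \eqref{sign}.

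Finally, the definition of $\pi_\theta$ gives $W_0'=V'$ almost everywhere on $[0,\theta]$, and $W_1'=V'$ almost everywhere on $[\theta,\infty)$. Since $W_0(\theta)=W_1(\theta)$, there is a constant $\beta$ such that
\[
\max(W_0,W_1)=V+h\beta,
\]
and the feedback attains the maximum. Summing over the steps gives \eqref{ineq}. The number $\beta$ is the mean of $\gamma$ along a trajectory in the window, so $\bar\gamma-Ch^2\le\beta\le\bar\gamma$.
\end{proof}

\subsection{Full synthesis}
We can now state the main results. The first one holds in any dimension.

\begin{theorem}\label{T1}
Assume Hypothesis \ref{H2}. There are $h_0,c_0>0$ such that the following holds for $0<h\le h_0$.
\begin{enumerate}
\item[\emph{(i)}] For $|c|\le c_0$ there is exactly one optimal regime. It is the mechanical regime of some frequency $\rho_h(c)$. Every word \eqref{mech} of this frequency, applied from a state within $r_0$ of $\bar x$, has the maximal mean reward $\beta_h(c)$. Conversely, along any trajectory in $X$ with mean reward $\beta_h(c)$, each finite word occurs with the same asymptotic frequency as in this mechanical word.
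\item[\emph{(ii)}] The function $\rho_h$ is continuous, nonincreasing and nonconstant on $[-c_0,c_0]$. It takes each rational value interior to its range on an interval of positive length. The set of prices at which it is irrational has Hausdorff dimension zero.
\item[\emph{(iii)}] As $h\to0$, one has $\rho_h(0)=\bar\rho+o(h)$ and $\beta_h(0)=\bar\gamma-Eh^2+o(h^2)$, with $E$ given by \eqref{E}. If $\bar\rho$ is rational, then $\rho_h(0)=\bar\rho$ for all small $h$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition \ref{balanced}, the ergodic components of an optimal regime are mechanical. Their frequencies are interior to $I$ and maximize $\alpha_h(\rho)-c\rho$ on $I$. By Proposition \ref{alpha} this maximizer is unique, so the optimal regime is unique. The converse in (i) follows by taking limits of empirical measures. The word \eqref{mech} has the statistics of the mechanical regime for every $\xi$, by periodicity or by Weyl's theorem. Together with Lemma \ref{stab}, this completes (i).

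Strict concavity makes $\rho_h$ continuous and nonincreasing. The equality $\rho_h(c)=\rho$ means that $c\in[\alpha_h'(\rho^+),\alpha_h'(\rho^-)]$. This set is a point for irrational $\rho$, and an interval of length $\omega_h(\rho)\le Ch$ for rational $\rho$. So $\rho_h$ is nonconstant once $Ch_0<c_0$.

The fractions of denominator at most $n$ cut $I$ into at most $n^2$ intervals. By \eqref{omega}, the prices that correspond to the interior of any one of them form an interval of length at most $Ce^{-\mu nh/2}$. These intervals cover the prices at which $\rho_h$ is irrational, and letting $n\to\infty$ proves (ii). Item (iii) is Proposition \ref{loss}.
\end{proof}

The second result concerns the production $J_T$ of the filtration model, with no constraint on the mass.

\begin{theorem}\label{T2}
Assume Hypothesis \ref{H1}. Then Theorem \ref{T1} applies, with
\[
E=\frac{|\gamma''(\bar m)|}{24}\Big(f_1^2+f_2^2-\frac{(f_1+f_2)^2}{\bar q^2}\Big)(\bar m).
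\]
There are $h_0,C,T_0>0$ such that, for $0<h\le h_0$, some threshold $\theta=\bar m+O(h)$ has the following properties.
\begin{enumerate}
\item[\emph{(i)}] For every $m_0\ge0$, the feedback \eqref{fb} maximizes $\limsup_{T\to\infty}J_T/T$ among all schedules. The maximum is $\beta_h(0)$, and the closed loop has the statistics of the mechanical word of frequency $\rho_h(0)$.
\item[\emph{(ii)}] Let $m_0\le\bar m$ and $T\ge T_0$. Let $v^*$ follow \eqref{fb} until the time $h\lfloor\bar T/h\rfloor$, with $\bar T$ given by \eqref{relaxed}, and filter afterwards. Then every schedule $v$ satisfies
\[
J_T(m_0,v)\le J_T(m_0,v^*)+Ch^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The first statement follows from Lemma \ref{scalar}. Take $\theta,\beta,V$ from Proposition \ref{bellman}. Inequality \eqref{ineq} and its equality case show that $\beta=\beta_h(0)$, and Theorem \ref{T1}(i) gives the statistics of the closed loop. It remains to control the term $S(m(T))$ coming from \eqref{normal}, which need not be bounded.

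Let $m^\sharp\ge\bar m$ solve $\gamma(m^\sharp)=\beta$, so that $m^\sharp=\bar m+O(h)$. Since $f_1S'=g-\gamma$, we may put
\[
H(y):=\int_{\bar m}^y\frac{g-\beta}{f_1}=S(y)+\int_{\bar m}^y\frac{\gamma-\beta}{f_1}.
\]
The maximum $H^*$ of $H$ is attained at $g^{-1}(\beta)$. As $h\to0$, this point stays bounded and $H^*$ stays away from $0$. Because $\dot m\le f_1(m)$, formula \eqref{normal} gives
\begin{equation}\label{tail}
(1-2v)g(m)-\beta\le\frac{d}{dt}H(m)\qquad\mbox{when }m\ge m^\sharp .
\end{equation}
When $v=0$, this is an equality for every $m$.

If all sampled masses in $[0,T]$ exceed $m^\sharp$, then $J_T-\beta T\le H^*-H(m_0)$. Otherwise let $t'\le T$ be the last sampling time with $m(t')\le m^\sharp$. If $t'<T$, the next step is a filtration step, and $m>m^\sharp$ afterwards. We use \eqref{ineq} before $t'$ and \eqref{tail} after it, and obtain
\begin{equation}\label{split}
J_T-\beta T\le(V-S)(m_0)+(S-V-H)(m(t'))+H(m(T)).
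\end{equation}

If $t'<T$, then $m(t')=\bar m+O(h)$, and the middle term is $O(h^2)$ by \eqref{Vprime}. If $t'=T$, the last two terms add up to $(S-V)(m(T))$. This is at most $Ch\le H^*$, because $m(T)\le m^\sharp$ and $f_1(S-V)'=g-\bar\gamma+O(h)>0$ on $[0,\bar m]$. In both cases
\begin{equation}\label{upper}
J_T-\beta T\le(V-S)(m_0)+H^*+Ch^2 .
\end{equation}
Thus $J_T-\beta T$ is bounded above for every $m_0$. Along the closed loop it is also bounded below, which proves (i).

For (ii), take $T_0:=1+\int_0^{\bar m_T}dm/f_1$. Since $m_0\le\bar m$, the bound \eqref{upper} holds for every schedule. The trajectory of $v^*$ is in the window at the time $h\lfloor\bar T/h\rfloor$. With this time in place of $t'$, it gives equality in \eqref{split}, and $m(T)=\bar m_T+O(h)$. On bounded sets, $H$ differs by $O(h^2)$ from the $C^2$ function $\int_{\bar m}^y(g-\bar\gamma)/f_1$, which is maximal at $\bar m_T$. Hence $H(m(T))\ge H^*-Ch^2$, and $v^*$ attains \eqref{upper} up to $Ch^2$.
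\end{proof}

\section{Two case studies}\label{s5}

\subsection{The classical models with one foulant}
Both examples of \cite{K} have $f_1=b/R$ and $g=1/R$, where $R=e+m$, with positive parameters $a,b,e$.

In the model of Benyahia \emph{et al.} one has $f_2=am$, and
\[
-(f_1+f_2)^2\gamma'=a^2\frac{m^2}{R^2}-2ab\Big(\frac2{R^2}-\frac e{R^3}\Big)-\frac{b^2}{R^4}.
\]
The right-hand side is negative at $0$, has a positive derivative and tends to $a^2$. So Hypothesis \ref{H1} holds. For $a=b=e=1$, the mass $\bar m$ is the positive root of $m^4+2m^3-3m^2-6m-3$, which lies in $(1.8,1.9)$. Then $1/\bar\rho=1+\bar m+\bar m^2\in(6,7)$. For all small $h$, the optimal regime therefore consists of single backwash steps separated by five or six filtration steps, and both lengths occur. No repetition of one fixed filtration and backwash cycle is optimal.

In the Cogan--Chellam model one has $f_2=am/R$. Then $\gamma'$ is a positive smooth function times $b^2+2abe+2abm-a^2m^2$, so Hypothesis \ref{H1} holds again. For $a=b=e=1$ we find $\bar m=3$, $\bar\rho=1/4$ and $\gamma''(\bar m)=-1/64$. For all small $h$, the cycle of three filtration steps and one backwash step is exactly optimal, and
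\[
\beta_h(0)=\frac18-\frac{3h^2}{8192}+o(h^2).
\]

\subsection{A mixture of foulants}
We extend the Cogan--Chellam model to $d$ deposits whose resistances add up. The attachment rates are $b_i>0$, and the detachment rates $a_i>0$ are distinct:
\[
\dot x_i=\frac{(1-v)b_i-va_ix_i}{R(x)},\qquad R(x):=e+\sum_ix_i .
\]
The production rate is $(1-2v)/R$. Put $\kappa:=\sum_ib_i/a_i$, $\eta_i:=2b_i/(\kappa a_i)$ and $p_i(x_i):=b_i/(b_i+a_ix_i)$. Since $\sum_i\eta_i=2$, the analogue of \eqref{normal} is
\[
\frac{1-2v}{R}=\gamma(x)+\frac{d}{dt}\sum_i\frac{\eta_i}{a_i}\log(b_i+a_ix_i),\qquad
\gamma(x):=\frac{1-\sum_i\eta_ip_i(x_i)}{R(x)} .
\]
Define
\[
\bar\rho:=\frac1{2+\sqrt{2+2e/\kappa}},\qquad
\bar x_i:=\frac{b_i(1-\bar\rho)}{a_i\bar\rho},\qquad \bar\gamma:=\frac{2\bar\rho^2}{\kappa}.
\]
Then $\bar x$ is an equilibrium for $v=\bar\rho$, and $p_i(\bar x_i)=\bar\rho$. The function
\[
R\,(\bar\gamma-\gamma)=\bar\gamma e-1+\sum_i\big(\bar\gamma x_i+\eta_ip_i(x_i)\big)
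\]
is strictly convex on $\R_+^d$, with a diagonal Hessian, and it vanishes at $\bar x$ together with its gradient. So $\bar x$ is the only maximizer of $\gamma$, and $Q$ is diagonal with positive entries $Q_i$. The matrix $A$ is diagonal with entries $-\lambda_i=-\bar\rho a_i/R(\bar x)$, and $\bar G_i=-b_i/(\bar\rho R(\bar x))$. It follows that
\[
\Gamma''(s)=\frac12\sum_i\lambda_iQ_i\bar G_i^2e^{-\lambda_is}.
\]
Hypothesis \ref{H2} thus holds on any compact set $X\subset\R_+^d$ that has $\bar x$ in its interior. Theorem \ref{T1} describes the optimal schedules for every number of foulants.

\subsection{Discussion}
Sum-up rounding of a constant control produces a word \eqref{mech}. Theorem \ref{T1} shows that it is exactly optimal in the long run when it is applied to $\rho_h(c)$. This frequency differs in general from the relaxed one, since it is rational for almost every price. A fixed cycle whose two phases both last at least two steps contains $00$ and $11$. It is not mechanical, so it is never optimal in the range of the theorem. Since $g$ is monotone, the feedback \eqref{fb} only requires a measurement of the flux.

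The convexity of $\Gamma$ is automatic in dimension one, but it cannot be removed in dimension two. Let $\bar\rho\in(0,1)$ be irrational and let $c=0$. On $X=[0,1]^2$, consider
\[
\dot x_1=v-x_1,\qquad \dot x_2=x_1-2x_2,\qquad
\gamma=-(x_1-\bar\rho)^4-(x_2-\bar\rho/2)^2 .
\]
Items i and ii of Hypothesis \ref{H2} hold. Item iii fails by \eqref{moments}, since $\bar G^\top Q\bar G=0$. We claim that no mechanical regime is optimal for small $h$.

By \cite{DD}, for every $\bar\rho\in(0,1)$ there is a binary word such that $w_j-\bar\rho$ is the second difference of a bounded sequence. For this word $v-\bar\rho=\ddot U$, with $\dot U=O(h)$ and $U=O(h^2)$. The impulse response $e^{-t}-e^{-2t}$ of $x_2$ vanishes at $t=0$. Integration by parts then gives $x_1-\bar\rho=O(h)$ and $x_2-\bar\rho/2=O(h^2)$ after a transient. The optimal loss is thus $O(h^4)$.

Suppose that mechanical regimes of frequencies $\rho$ achieve such a loss along a sequence $h\to0$. The mean of $x_2$ is $\rho/2$, so $\rho\to\bar\rho$. Write $\|\cdot\|$ for the distance to $\Z$. The $n$-th Fourier coefficient of $v$ in $\xi$ contains an oscillation of angular frequency $2\pi\|n\rho\|/h$, whose amplitude is at least a fixed multiple of $\|n\rho\|/n$. The gain from $v$ to $x_2$ at a high frequency $\omega$ is asymptotic to $\omega^{-2}$. Bessel's inequality gives
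\[
\liminf_{h\to0}h^{-4}\big\langle(x_2-\bar\rho/2)^2\big\rangle\ge\frac1C\sum_{n\ge1}\frac1{n^2\|n\bar\rho\|^2}.
\]
This series diverges, because $n\|n\bar\rho\|\le1$ infinitely often by Dirichlet's theorem. This contradiction proves the claim.

\section{Conclusion}
On a sufficiently fine time grid, and under Hypothesis \ref{H1} or \ref{H2}, the singular arc of the relaxed problem has an exact discrete counterpart. It is a mechanical word whose frequency locks onto rational values. For the scalar filtration model a threshold on the flux realizes it, and the switching time $\bar T$ of the relaxed synthesis can be kept at a cost of $O(h^2)$.

Several questions remain open. We have not estimated $h_0$, and we make no claim about coarse grids. On a finite horizon, the optimal value is determined only up to $O(h^2)$. Irreversible fouling leaves no stable set point and is not covered. Finally, the optimal words remain to be described when $\Gamma$ is not convex.

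\end{document}
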